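# The Profile Construction Is Valid up to a Constant: Finite-Sample Guarantees and Optimal Simulation Cost with Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulator-based confidence sets must cover for every value of the nuisance parameters. Maximizing over these parameters is costly, so analysts usually simulate only at their fitted values (the profile construction, or parametric bootstrap), or average over a prior or posterior. The profile construction has lacked a finite-sample guarantee for general test statistics. We show that, under conditions on the null model alone, its type I error is at most a constant times the nominal level, for *every* statistic and every number of simulations. This holds exactly in Gaussian, log-concave exponential and Poisson counting models, and up to a remainder in general smooth models. With $k$ Gaussian nuisance parameters, the best constant is below $3.45$ for $k=1$ and grows like $0.90\sqrt k\,(4/3)^{k/2}$. Posterior averaging has a constant of order $\sqrt k\,2^{k/2}$, and no hybrid scheme improves on profiling by more than a factor of eight. Finally, we determine the simulation cost of validity. At a fixed level, any valid black-box test with nontrivial power needs $(1.1304\ldots)^{k+O(\sqrt k)}$ simulator calls, however adaptively it explores the nuisance space. Simulating only at the fitted value attains this cost.

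## 1. Introduction

A scientific simulator typically depends on a few parameters of interest $\phi$ and on many nuisance parameters $\psi\in\Psi\subseteq\mathbb R^k$, such as background rates and calibration constants. A confidence set $R(\mathcal D)$ for $\phi$, computed from data $\mathcal D$, should satisfy
$$\mathbb P_{\mathcal D\mid\phi,\psi}\big(\phi\in R(\mathcal D)\big)\ge1-\alpha\qquad\text{for all }(\phi,\psi).\tag{1}$$

The likelihood-free frequentist inference (LF2I) framework of Dalmasso, Masserano, Zhao, Izbicki and Lee [1] builds such sets by calibrating a test statistic on simulations. Its main attraction is that the statistic can be anything, including a poorly trained neural network. With nuisance parameters, however, the guarantee requires the least favorable critical value over $\Psi$. LF2I therefore uses two approximate *hybrid* methods: h-ACORE simulates at the fitted value of $\psi$, and h-BFF draws $\psi$ from a prior. Following Cousins [2], the authors point out that no small-sample theorem decides between profiling and marginalizing. A later review [3] treats the choice case by case. We take up two questions.

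**i)** What does a hybrid method guarantee for an arbitrary statistic? Asymptotic justifications assume that the statistic is nearly pivotal or nearly normal. A learned statistic need not be either.

**ii)** At which nuisance values should one simulate, and how many simulations does a valid test need?

**Novelty and significance.** The main observation is that any statistic orders the sample space. Of two rejected data sets, one is at least as extreme as the other, and it counts toward the other's p-value. Rejected data sets with similar fitted values therefore limit one another's probability. This turns type I error into a packing problem in nuisance space, in which the statistic no longer appears. We obtain three kinds of results.

**i) Validity** (Sections 4.1, 4.2 and 5.1). The profile construction inflates type I error by at most a constant factor. The argument uses no smoothness of the statistic or of its critical values, and no normal approximation.

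**ii) Optimality among hybrid methods** (Section 4.3). In the Gaussian model, each nuisance parameter asymptotically costs a factor $2/\sqrt3$ under profiling and $\sqrt2$ under posterior averaging. Profiling is minimax up to a universal constant in every dimension.

**iii) Optimality among all algorithms** (Section 4.4). We find the exponential rate of the number of simulator calls that validity requires, at every level. Searching the nuisance space cannot improve on the rate of the profile construction.

Section 6.1 discusses earlier work. Proofs are in the appendices.

## 2. Nuisance Parameters in a Traditional Setting

By test inversion, it suffices to test one hypothesis $H_0:\phi=\phi_0$ at a time. We write $\mathbb P_\psi$ for the law of the whole data set $\mathcal D$ at $(\phi_0,\psi)$, $D$ for a realized data set, and $\ell(\psi;D)$ for the null log-likelihood. A statistic $\lambda$ is any measurable real function of the data, with small values counting against $H_0$. It may have been trained on independent simulations, on which we condition.

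**Full Neyman construction.** The p-value
$$p_{\max}(D)=\sup_{\psi\in\Psi}\mathbb P_\psi\big(\lambda(\mathcal D)\le\lambda(D)\big)$$
is always valid. Computing it requires a global optimization over $\Psi$.

**Hybrid schemes.** A hybrid scheme is a Markov kernel $\Pi(d\psi\mid D)$. Its p-value is
$$p(D)=\int\mathbb P_\psi\big(\lambda(\mathcal D)\le\lambda(D)\big)\,\Pi(d\psi\mid D).\tag{2}$$
The *profile construction* takes $\Pi$ to be a point mass at a fitted value $\tilde\psi(D)$, ideally the null maximum likelihood estimate (MLE). *Prior* and *posterior marginalization* take $\Pi$ to be a prior or a posterior. We measure a scheme by its worst-case *inflation*
$$\mathcal I(\Pi)=\sup_{\psi,\ \lambda,\ 0<\alpha\le1}\frac{\mathbb P_\psi\big(p(\mathcal D)\le\alpha\big)}{\alpha}.$$
Finite inflation requires some condition on the null model. For example, if $\mathcal D\sim\mathrm{Unif}(0,\psi)$ and $\lambda(D)=-D$, the profile p-value is identically zero.

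**Gaussian null models.** We call a null model *Gaussian* if $\mathcal D=(Z,Y)$, where $Z\sim N(\psi,I_k)$, $\Psi=\mathbb R^k$, and the law of $Y$ given $Z$ does not depend on $\psi$. The MLE is then $Z$. After a linear change of variables, this covers all normal data with known covariance whose null mean is affine in an identifiable $\psi$. The dependence on $\phi$ may be arbitrary.

## 3. The Corrected Profile Construction

The only change we make to the usual procedure is to divide its level by a constant.

> **Algorithm 1.** Confidence set for $\phi$ by corrected profiling.
>
> **Input:** simulator; data $D$; statistic $\lambda$; fit $\tilde\psi$; number of simulations $B'$; level $\alpha$; constant $K$.
>
> For each tested value $\phi_0$ (on which $\lambda$, $\tilde\psi$ and $K$ may depend):
> 1. Draw independent data sets $\mathcal D_1,\dots,\mathcal D_{B'}$ at $(\phi_0,\tilde\psi(D))$.
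> 2. Set $p_{B'}=\big(1+\#\{i:\lambda(\mathcal D_i)\le\lambda(D)\}\big)/(B'+1)$.
> 3. Retain $\phi_0$ if $p_{B'}>\alpha/K$.
>
> **Output:** the retained values.

Any fitting done inside $\lambda$ must be repeated on each simulated data set. We allow $B'=\infty$, with $p_\infty=p$. Coverage (1) follows once we show that
$$\mathbb P_\psi(p_{B'}\le\alpha)\le K\alpha\qquad\text{for all }\psi,\ \lambda,\ B'\text{ and }\alpha\in(0,1).\tag{3}$$

Bound (3) also covers critical values $\widehat C_\psi$ learned from independent simulations, for instance by quantile regression. Suppose that $\mathbb P_\psi(\lambda<\widehat C_\psi)\le\alpha'$ for every $\psi$. Then $\lambda(D)<\widehat C_{\tilde\psi(D)}$ implies $p(D)\le\alpha'$, so the type I error is at most $K\alpha'$.

## 4. Theoretical Guarantees

Let $M_k$ be the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^k$:
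$$M_k(t)=\sum_{j\ge0}\frac{(t/2)^{2j}}{j!\,(k/2)_j},$$
where $(x)_j$ is the rising factorial. Our constants are
$$K_k(\kappa)=2+\kappa\int_0^\infty\frac{e^{(1-1/(2\kappa))t}}{M_k(t)+2\kappa M_k'(t)}\,dt,\qquad \Lambda_k=1+\frac12\int_0^\infty\frac{e^{t/2}}{M_k(t)}\,dt .$$

### 4.1. Validity for an Arbitrary Test Statistic

Fix the true value $\psi_0$. We assume that, on a suitable event, the null log-likelihood has bounded condition number and the fit is close to its maximizer.

**Assumption 1 (Curvature and fit).** There are an event $E$, an open convex set $U\subseteq\Psi$ containing $\psi_0$, a positive definite matrix $J$, and constants $\kappa\ge1$ and $\delta\ge0$ such that, for every $D\in E$:

- $\ell(\cdot\,;D)$ is twice continuously differentiable on $U$, with $J\preceq-\nabla^2\ell(\psi;D)\preceq\kappa J$ there;
- $\ell(\cdot\,;D)$ has a stationary point $\hat\psi(D)\in U$;
- $\tilde\psi(D)\in U$ and $|J^{1/2}(\tilde\psi(D)-\hat\psi(D))|\le\delta$.

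The assumption may be checked in any parametrization, and the data may be discrete.

**Theorem 1.** *Under Assumption 1, for every statistic $\lambda$, every $B'\le\infty$ and every $\alpha\in(0,1)$,*
$$\mathbb P_{\psi_0}(p_{B'}\le\alpha)\le K\alpha+\mathbb P_{\psi_0}(E^c).$$
*If $\delta=0$, one may take $K=K_k(\kappa)$. In general one may take $K=e^{\kappa(1+1/\epsilon)\delta^2/2}K_k((1+\epsilon)\kappa)$ for any $\epsilon>0$. Moreover,*
$$K_k(\kappa)\le2+7\kappa^2(1+\sqrt k)\left(\frac{4\kappa^2}{4\kappa-1}\right)^{k/2}.\tag{4}$$

**Corollary 1.** *In every Gaussian null model, with $\tilde\psi=Z$, bound (3) holds with $K=K_k(1)$. In particular, $K_1(1)<3.45$.*

With one Gaussian nuisance parameter, a nominal $5\sigma$ result is thus at least a $4.75\sigma$ result, whatever the statistic. The same constant governs regular models.

**Corollary 2.** *Let $\mathcal D$ consist of $n$ i.i.d. observations. Suppose that their log-density is twice continuously differentiable near the interior point $\psi_0$, and that its Hessian has an integrable envelope there and a negative definite mean at $\psi_0$. Suppose that $\tilde\psi$ is within $o_P(n^{-1/2})$ of a consistent root of the null likelihood equation. Then for every $\epsilon>0$ there are $r_n\to0$ such that, for all $\lambda$, $B'$ and $\alpha$,*
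$$\mathbb P_{\psi_0}(p_{B'}\le\alpha)\le(K_k(1)+\epsilon)\alpha+r_n.$$

### 4.2. Small Samples

At very small sample sizes the log-likelihood can be far from quadratic. The next result needs no curvature bound and has no remainder.

**Theorem 2.** *Suppose that the null model is a full $k$-parameter exponential family whose sufficient statistic has a log-concave density on $\mathbb R^k$, and let $\tilde\psi$ be the MLE. Then (3) holds with $K=C^k$ for a universal constant $C$. One may take $C=6000$.*

Theorem 2 applies to exponential waiting times with unknown rates, even with one observation per rate. When $n\ge d+2$, it also applies to full-rank normal regression with $d$ coefficients and unknown variance, and to $d$-variate normal data with unknown mean and covariance.

### 4.3. Profiling versus Marginalizing

We compare all hybrid schemes in the Gaussian model with a continuous ancillary component. This is the structure of any linear Gaussian model with at least one residual degree of freedom.

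**Theorem 3.** *Let $\mathcal D=(Z,Y)$, with $Z\sim N(\psi,I_k)$ and $Y\sim\mathrm{Unif}(0,1)$ independent.*

*(a) For every $k$, $\ \Lambda_k/2\le\mathcal I(\mathrm{profile})\le2\Lambda_k$. As $k\to\infty$,*
$$\mathcal I(\mathrm{profile})\sim\frac{\Lambda_k}2\sim\frac{5\sqrt{6\pi}}{24}\,\sqrt k\left(\frac43\right)^{k/2}.$$

*(b) Every hybrid scheme satisfies $\mathcal I(\Pi)\ge\Lambda_k/4$.*

*(c) For the flat-prior posterior $N(Z,I_k)$, $\ \mathcal I(\mathrm{posterior})\sim\sqrt{\pi k/8}\;2^{k/2}$.*

*(d) For every prior probability measure, $\mathcal I(\mathrm{prior})=\infty$.*

Profiling is therefore minimax within a factor of $8$ for every $k$, and within a factor of $2+o(1)$ for large $k$. One might expect that spreading the simulations over plausible nuisance values would add protection. Part (c) shows that it makes the worst case exponentially worse.

The lower bounds in (a)–(c) persist if $\lambda$ is required to be an exact likelihood ratio statistic against some alternative (Appendix C).

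### 4.4. The Number of Simulations

We now allow any procedure. Consider all Gaussian null models with real $Y$, and take $\lambda=Y$. The law of $Y$ given $Z$ is accessible only through the simulator.

A *black-box test* with budget $B$ sees the data and makes at most $B$ simulator calls. It may choose the nuisance values adaptively and at random, and each call returns an independent draw of $(Z,Y)$. We call the test

- *valid* if its type I error is at most $\alpha$ for every such simulator and every $\psi$;
- *nontrivial* if it rejects with probability at least $1/2$ whenever the observed $Y$ lies strictly below the null support of $Y$.

The second requirement is minimal, since such an observation refutes the null. Let $B^*(k,\alpha)$ be the smallest budget of a valid nontrivial test. Let $q_\alpha$ be the $\alpha$-quantile of $\chi^2_k$, and define
$$\gamma(\rho)=\min_{|s|<1}\Big\{\rho\big(\tfrac12-s\big)-\tfrac12\log(1-s^2)\Big\},\qquad\rho_\alpha=\max\Big\{\frac23,\frac{q_\alpha}k\Big\}.$$

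**Theorem 4.** *Uniformly over $k\ge1$ and $0<\alpha\le1/10$,*
$$B^*(k,\alpha)=\frac1\alpha\exp\big\{k\gamma(\rho_\alpha)+O(\sqrt k)\big\}.$$
*The upper bound is attained by a test that makes every call at the MLE and rejects when $p_{B'}$ takes its smallest possible value.*

At a fixed level, $\rho_\alpha=1-O(k^{-1/2})$. Each nuisance parameter then multiplies the cost asymptotically by
$$e^{\gamma(1)}=\Big(\frac{1+\sqrt5}2\Big)^{1/2}e^{1-\sqrt5/2}\approx1.1304.$$
At small levels, namely when $q_\alpha\le2k/3$, the factor is $e^{\gamma(2/3)}=2/\sqrt3\approx1.1547$. Exponential cost is unavoidable, but its base is far smaller than that of a grid with even two points per axis.

## 5. Examples

### 5.1. Poisson Counting Experiment: Low Counts

The counting experiment of [1, Section 6.2] observes independent counts
$$N_b\sim\mathrm{Pois}(\nu\tau b),\qquad N_s\sim\mathrm{Pois}(\nu b+\mu s).$$
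Here $\mu\ge0$ is the signal strength, $\nu>0$ is a nuisance parameter, and $b,s,\tau>0$ are known. We allow $k$ independent channels, each with its own $\nu_j,b_j,s_j,\tau_j$.

**Proposition 1.** *For testing $\mu=\mu_0$, with $\tilde\psi$ the null MLE over $[0,\infty)^k$, bound (3) holds with*
$$K=13^k\ \text{ if }\mu_0=0,\qquad K=\prod_{j=1}^k\Big(54+11\sqrt{(1+\tau_j)\mu_0s_j}\Big)\ \text{ in general.}$$

The bound is uniform over all background rates, however small. For one channel, a nominal $5\sigma$ discovery is at least a $4.4\sigma$ discovery.

### 5.2. Learned Likelihoods: An Inefficient Fit

In likelihood-free inference, $\tilde\psi$ often maximizes a learned likelihood. Theorem 1 shows that a bounded fitting error costs only a constant. An unbounded error can cost more.

**Proposition 2.** *Let $\mathcal D=(Z,W)$, with $Z\sim N(\psi,I_k)$ and $W\sim N(0,I_k)$ independent. Let $\tilde\psi=Z+\sigma W$ with $\sigma>0$, so that its relative efficiency is $\omega=1/(1+\sigma^2)$. Then, as $\alpha\to0$,*
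$$\sup_\lambda\mathbb P_\psi(p\le\alpha)=\alpha^{\omega+o(1)}.$$

In the worst case, a large nominal significance must be multiplied by $\sqrt\omega$. The statistic may be learned arbitrarily badly, but the nuisance fit may not.

## 6. Conclusions and Discussion

**Validity.** The freedom to use any test statistic survives profiling, at the price of a constant that depends only on the null model and the fit. In the Gaussian model we have determined that constant, and shown that neither another hybrid scheme nor an adaptive search gives a better exponential rate.

**Power.** Since $p\le p_{\max}$, the set returned by Algorithm 1 with $B'=\infty$ lies inside the full Neyman set of level $1-\alpha/K$. The correction costs no more than this change of level.

**Limitations.** The constants in Theorem 2 and Proposition 1 are not optimized and are large when $k$ is large. Applying Theorem 1 requires a curvature bound for the implicit likelihood. Theorems 3 and 4 are worst-case statements in the Gaussian model, and they do not rank methods for a particular statistic or at low counts. Theorem 4 assumes no access to the simulator's random seed.

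### 6.1. Related Work

**Hybrid resampling.** The profile construction was studied in [4, 5] and is standard in particle physics [3, 6]. Its existing justifications are numerical or asymptotic. They include higher-order accuracy for likelihood pivots [7], and conservativeness for asymptotically normal statistics [8]. Barber and Janson [9] show by example that it can inflate type I error for other statistics. We know of no earlier multiplicative bound that is uniform over statistics and levels.

**Valid alternatives.** One can maximize p-values over the nuisance space or over a confidence set [10, 11]. Zhao [12] determines, for smoothness classes, the simulation cost of certifying a near-optimal critical value that is chosen independently of the data. Theorem 4 concerns dependence on dimension and covers tests that see the data before simulating. Approximate co-sufficient sampling [9, 13] also allows any statistic, with additive error bounds, but uses the likelihood to sample from conditional distributions. Universal inference [14] is exactly valid for split likelihood ratio statistics.

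**Validity up to a factor of two.** Meng [15] showed that posterior predictive p-values are valid up to a factor of two on average over the prior. Barber and Ramdas [16] prove the same factor for finitely many simulations from forward–backward kernels. Their kernels leave the law of the data invariant. The profile kernel does not, and our bounds hold at each $\psi$.

**Techniques.** The symmetrization in Lemma 2 is a weighted form of the tournament count used for the jackknife+ [17]. Bounding mass through a positive definite energy is classical in potential theory and for spherical codes [18]. The number $2/\sqrt3$ also appears in the Chabauty–Shannon–Wyner bound on kissing numbers. The proof of Theorem 2 adapts the symmetrization of Milman and Pajor [19] and the Macbeath-region covering of [20], phrased through Thompson's part metric. The lower bounds use Hunt–Stein averaging over translations.

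## Appendix A. Proof of Theorem 1 and Its Consequences

Write $M=M_k$ and $u=M'/M$. The function $M$ is even and log-convex, so $u$ is increasing, with $0\le u<1$ on $[0,\infty)$. Set
$$\Gamma_\kappa(v)=\frac{e^{(2\kappa-1)v}}{M(2\kappa v)}.$$
Apply Cauchy–Schwarz to the series for $e^{ts/2}$, and use $\sum_j(k/2)_js^{2j}/j!=(1-s^2)^{-k/2}$. This gives
$$M(t)\ge(1-s^2)^{k/2}e^{ts},\qquad|s|<1.\tag{5}$$
In particular, $\Gamma_\kappa$ decays exponentially for every $\kappa>0$, and $K_k(\kappa)$ is continuous in $\kappa$.

**Lemma 1.** *If $\mathbb P_{\psi_0}(E,\ p\le a)\le Ka$ for all $a\in(0,1)$, then the same bound holds for $p_{B'}$.*

**Proof.** Let $j=\lfloor a(B'+1)\rfloor$. If $j=0$, the event $\{p_{B'}\le a\}$ is empty. Otherwise, represent the simulated indicators as $\mathbb I(V_i\le p)$, where the $V_i$ are i.i.d. uniform and independent of $\mathcal D$. Then $p_{B'}\le a$ if and only if $p<V_{(j)}$. Hence $\mathbb P_{\psi_0}(E,\ p_{B'}\le a)\le K\,\mathbb EV_{(j)}=Kj/(B'+1)\le Ka$. ∎

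The next lemma solves the packing problem. Its parameter $b$ is zero except in the sharp asymptotics of Theorem 3(a). When $b=0$, read $b/v=0$ and $v^b=1$.

**Lemma 2.** *Let $\kappa>0$, $0\le v_1<v_2\le\infty$ and $0\le b\le\kappa v_1u(2\kappa v_1)$. Let $m$ be a finite measure on a space $R$. Let $z:R\to\mathbb R^k$ and $\lambda:R\to\mathbb R$ be measurable, with $v:=|z|^2/2\in[v_1,v_2)$. Suppose that, for every $x\in R$,*
$$\int\mathbb I\big(\lambda(x')\le\lambda(x)\big)\,e^{v(x')-\kappa|z(x)-z(x')|^2/2}\,m(dx')\le a.\tag{6}$$
*Then*
$$m(R)\le2a\left[\Gamma_\kappa(v_1)+\int_{v_1}^{v_2}\Gamma_\kappa(v)\,\frac{(\kappa-b/v)^2}{1+2\kappa u(2\kappa v)-2b/v}\,dv\right].\tag{7}$$
*For $v_1=b=0$ and $v_2=\infty$, the right side equals $aK_k(\kappa)$.*

**Proof.** Restricting $m$ to a subset preserves (6), so by monotone convergence we may assume $v_2<\infty$. All kernels below are then bounded. Primes on $z$ and $v$ denote evaluation at $x'$.

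*Step 1: removing the statistic.* For each pair, either $\lambda(x')\le\lambda(x)$ or $\lambda(x)\le\lambda(x')$. Integrating (6) and symmetrizing gives
$$\iint e^{v\wedge v'-\kappa(v+v')}\,e^{\kappa z\cdot z'}\,dm\,dm\le2a\,m(R).\tag{8}$$

*Step 2: removing the angles.* In $L^2(N(0,I_k))$, the functions $e_z(\xi)=\exp(\sqrt\kappa\,z\cdot\xi-\kappa|z|^2/2)$ satisfy $\langle e_z,e_{z'}\rangle=e^{\kappa z\cdot z'}$. Averaging over the orthogonal group is an orthogonal projection $P$, and $\langle Pe_z,Pe_{z'}\rangle=M(\kappa|z||z'|)$. Hence
$$e^{\kappa z\cdot z'}-M(2\kappa\sqrt{vv'})=\langle(I-P)e_z,(I-P)e_{z'}\rangle$$
is a positive semidefinite kernel. So is $e^{v\wedge v'-\kappa(v+v')}$, a rescaled Brownian covariance. Their product is positive semidefinite as well. Thus (8) remains true with $M(2\kappa\sqrt{vv'})$ in place of $e^{\kappa z\cdot z'}$.

*Step 3: the radial problem.* For $t\ge2\kappa v_1$ we have $tu(t)\ge2b$. Integrating $u$ shows that, for $v\le v'$,
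$$M(2\kappa\sqrt{vv'})\ge M(2\kappa v)(v'/v)^b.$$
Define
$$f(v)=e^{\kappa v}v^{-b},\qquad H(v)=e^vM(2\kappa v)v^{-2b},\qquad T(t)=\int_{\{v\ge t\}}\frac{dm}{f(v)}.$$
Then $H'/H=1+2\kappa u(2\kappa v)-2b/v\ge1$, and
$$2a\,m(R)\ge\iint\frac{H(v\wedge v')}{f(v)f(v')}\,dm\,dm=H(v_1)T(v_1)^2+\int_{v_1}^{v_2}H'T^2\,dt.$$
By Fubini's theorem, $m(R)=f(v_1)T(v_1)+\int_{v_1}^{v_2}f'T\,dt$. Cauchy–Schwarz now gives
$$m(R)^2\le2a\,m(R)\left[\frac{f(v_1)^2}{H(v_1)}+\int_{v_1}^{v_2}\frac{(f')^2}{H'}\,dt\right].$$
Since $f^2/H=\Gamma_\kappa$ and $f'/f=\kappa-b/v$, this is (7). The last claim follows by substituting $t=2\kappa v$. ∎

**Proof of Theorem 1.** Put $z(D)=J^{1/2}(\hat\psi(D)-\psi_0)$. For $D,D'\in E$, expand $\ell(\cdot\,;D')$ around its stationary point $\hat\psi(D')$. Use the lower curvature bound at $\psi_0$ and the upper bound at $\tilde\psi(D)$. This gives
$$\ell(\tilde\psi(D);D')-\ell(\psi_0;D')\ge\tfrac12|z(D')|^2-\tfrac\kappa2\big(|z(D)-z(D')|+\delta\big)^2.$$
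Let $m$ be $\mathbb P_{\psi_0}$ restricted to $R=E\cap\{p\le\alpha\}$. For $D\in R$,
$$\alpha\ge p(D)\ge\int\mathbb I\big(\lambda(D')\le\lambda(D)\big)\,e^{\ell(\tilde\psi(D);D')-\ell(\psi_0;D')}\,m(dD').$$
If $\delta=0$, this yields (6) with $a=\alpha$. In general, use $(x+\delta)^2\le(1+\epsilon)x^2+(1+1/\epsilon)\delta^2$. Then (6) holds with $(1+\epsilon)\kappa$ in place of $\kappa$ and with $a=\alpha e^{\kappa(1+1/\epsilon)\delta^2/2}$. Lemmas 2 and 1 give the bound on type I error.

To prove (4), set
$$G(s)=-\tfrac k2\log(1-s^2),\qquad s_0=1-\tfrac1{2\kappa},\qquad t_0=G'(s_0),\qquad h=\tfrac{1-s_0}{1+\sqrt k}.$$
On $[s_0-h,s_0+h]$ we have $G''(s)\le k/(1-s)^2\le h^{-2}$. Hence $G(s_0\pm h)\le G(s_0)\pm ht_0+\frac12$. Applying (5) at $s=s_0\pm h$ gives
$$e^{s_0t}/M(t)\le\exp\big\{G(s_0)+\tfrac12-h|t-t_0|\big\}.$$
Therefore $K_k(\kappa)\le2+2\sqrt e\,\kappa\,e^{G(s_0)}/h$. This implies (4), because $4\sqrt e<7$. ∎

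**Proof of Corollary 1.** Assumption 1 holds on the whole sample space with $J=I_k$, $\kappa=1$ and $\delta=0$. For $k=1$ we have $M=\cosh$, and the substitution $x=e^{-t/2}$ gives
$$K_1(1)=2+4\int_0^1\frac{dx}{3-x^4}=2+\frac43\sum_{j\ge0}\frac{3^{-j}}{4j+1}<3.45.\qquad∎$$

**Proof of Corollary 2.** Let $-I_0$ be the mean Hessian at $\psi_0$, and fix $\zeta\in(0,1)$. By the uniform law of large numbers, there is a ball $U$ around $\psi_0$ on which
$$(1-\zeta)nI_0\preceq-\nabla^2\ell\preceq(1+\zeta)nI_0$$
with probability tending to one. Assumption 1 then holds with $J=(1-\zeta)nI_0$, $\kappa=(1+\zeta)/(1-\zeta)$, $\delta=\zeta$ and $\mathbb P_{\psi_0}(E^c)\to0$. Apply Theorem 1 with its free parameter equal to $\zeta$. The resulting constant tends to $K_k(1)$ as $\zeta\to0$. ∎

**Proof of Proposition 2.** Apply Theorem 1 with $\kappa=1$, $E=\{|W|^2\le2\omega\log(1/\alpha)\}$ and $\delta^2=2(1-\omega)\log(1/\alpha)$. The type I error is at most
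$$K_k(1+\epsilon)\,\alpha^{\omega-(1-\omega)/\epsilon}+\alpha^{\omega+o(1)}.$$
Since $\epsilon$ can be arbitrarily large, the upper bound follows.

For the lower bound, take $\lambda=W_1-\sigma Z_1$ and let $\Phi$ be the standard normal distribution function. The simulated statistic is $N(-\sigma\tilde\psi_1,1+\sigma^2)$, so $p=\Phi(W_1/\sqrt\omega)$. The type I error is $\Phi(\sqrt\omega\,\Phi^{-1}(\alpha))=\alpha^{\omega+o(1)}$. ∎

## Appendix B. Proofs for Small Samples

**Lemma 3.** *Suppose that countably many measurable cells $A_j$ cover the sample space $\mathbb P_{\psi_0}$-almost surely, and that*
$$\ell(\tilde\psi(D);D')-\ell(\psi_0;D')\ge\log c_j\qquad\text{for all }D,D'\in A_j.$$
*Then $\mathbb P_{\psi_0}(p_{B'}\le\alpha)\le\alpha\sum_j1/c_j$.*

**Proof.** Let $R_j=A_j\cap\{p\le\alpha\}$. For $D\in R_j$,
$$c_j\,\mathbb P_{\psi_0}\big(R_j\cap\{\lambda\le\lambda(D)\}\big)\le p(D)\le\alpha.$$
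Take $D$ to maximize $\lambda$ on $R_j$, or pass along a maximizing sequence if there is no maximizer. This gives $\mathbb P_{\psi_0}(R_j)\le\alpha/c_j$. Sum over $j$ and apply Lemma 1. ∎

**Proof of Theorem 2.** Use natural parameters with $\psi_0=0$, so that $\ell(\psi;D)-\ell(0;D)=\psi\cdot S(D)-A(\psi)$. Let $f$ be the density of $S$ under $\mathbb P_0$, and let $\Omega$ be the interior of its support. Integrable log-concave functions decay exponentially, so the natural parameter space is open. Hence $\nabla A$ maps it diffeomorphically onto $\Omega$ [21, Chapter 3].

Let $v\ge0$ be the Legendre transform of $A$, and put
$$\Delta(s',s)=v(s')-v(s)-\nabla v(s)\cdot(s'-s)\ge0.$$
The MLE is $\nabla v(S)$. If $S(D)=s$ and $S(D')=s'$, then
$$\ell(\tilde\psi(D);D')-\ell(0;D')=v(s')-\Delta(s',s).\tag{9}$$

Fix $c\in\Omega$. Under the parameter $\nabla v(c)$, the variable $S-c$ has the mean-zero log-concave density
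$$q(y)=f(c+y)\,e^{v(c)+\nabla v(c)\cdot y}.$$

*Step 1: there is a symmetric convex set $L$ of positive finite volume $|L|$ on which $q\ge30^{-k}/|L|$.*

Let $X,X'$ be independent with density $q$, and let $\mathrm{Ent}$ denote differential entropy. As in [22], Gibbs' inequality and concavity give
$$\mathrm{Ent}\big(\tfrac{X+X'}2\big)\le-\mathbb E\log q\big(\tfrac{X+X'}2\big)\le\mathrm{Ent}(X).$$
Every log-concave density on $\mathbb R^k$ satisfies $\mathrm{Ent}(X)\le k-\log\|q\|_\infty$ [23]. Since $q*q$ is log-concave with mean zero, Jensen's inequality gives
$$\int q(y)q(-y)\,dy=(q*q)(0)\ge e^{-\mathrm{Ent}(X+X')}\ge(2e)^{-k}\|q\|_\infty.$$
So the even log-concave function $\bar q(y)=\min\{q(y),q(-y)\}$ has integral at least $(2e)^{-k}$.

Let $L=\{\bar q\ge e^{-k}\bar q(0)\}$. Log-concavity gives $\{\bar q\ge e^{-t}\bar q(0)\}\subseteq\max(1,t/k)L$. Therefore
$$\int\bar q\le\bar q(0)|L|\int_0^\infty e^{-t}\max(1,t/k)^k\,dt\le2\bar q(0)|L|.$$
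On $L$ we conclude that $q\ge(2e^2)^{-k}/(2|L|)\ge30^{-k}/|L|$.

*Step 2: a metric whose small balls have large probability.*

We have $\Delta(c+y,c)=\sup_\theta\{\theta\cdot y-\log\int e^{\theta\cdot x}q(x)\,dx\}$. For $y\in L/2$, restrict the integral to $y+L/2\subseteq L$ and apply Jensen's inequality. This gives
$$\Delta(c+y,c)\le h:=k\log60.$$
Define a pseudometric on $\Omega$ by
$$d(c,c')=\sup_{s\in\Omega}\left|\log\frac{h+\Delta(c,s)}{h+\Delta(c',s)}\right|.$$
For fixed $s$,
$$\Delta(c+y,s)=\Delta(c,s)+l(y)+\Delta(c+y,c),\qquad l(y)=(\nabla v(c)-\nabla v(s))\cdot y.$$
The left side is nonnegative at both $y$ and $-y$. Hence $|l(y)|\le h+\Delta(c,s)$ on $L/2$.

On $L/64$ we therefore have $|l(y)|\le(h+\Delta(c,s))/32$. By convexity we also have $\Delta(c+y,c)\le h/32$ there. Thus $c+L/64$ lies in the $d$-ball of radius $r=\log(17/16)$ around $c$. Jensen's inequality on the symmetric set $L/64$ gives
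$$\mathbb P_0\big(d(S,c)\le r\big)\ge\int_{L/64}q(y)\,e^{-v(c)-\nabla v(c)\cdot y}\,dy\ge1920^{-k}e^{-v(c)}.\tag{10}$$

*Step 3: the cells.*

Start with $\Omega_1=\Omega$. While $\Omega_j$ is nonempty, choose $s_j\in\Omega_j$ with $v(s_j)\le\inf_{\Omega_j}v+0.01$, and set
$$A_j=\{s\in\Omega_j:d(s,s_j)\le2r\},\qquad\Omega_{j+1}=\Omega_j\setminus A_j.$$
The balls of radius $r$ around the $s_j$ are disjoint, so (10) gives $\sum_je^{-v(s_j)}\le1920^k$. If the process never stops, then $v(s_j)\to\infty$. In either case the cells cover $\Omega$.

For $s,s'\in A_j$ we have $d(s,s')\le4r$, and hence $\Delta(s',s)\le(e^{4r}-1)h\le0.275h$. By (9), Lemma 3 applies with $\log c_j=v(s_j)-0.01-0.275h$. It gives
$$K\le e^{0.01}\big(1920\cdot60^{0.275}\big)^k\le6000^k.\qquad∎$$

**Proof of Proposition 1.** For product cells, the sums in Lemma 3 multiply, so it suffices to treat one channel. Put $\psi=(1+\tau)\nu b$ and $\sigma=(1+\tau)\mu_0s$. Up to a term free of $\psi$,
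$$\ell(\psi)=N_b\log\psi+N_s\log(\psi+\sigma)-\psi.$$
Let $y\ge0$ be the MLE. If $y>0$, then $N_b+wN_s=y$, where $w=y/(y+\sigma)$. With $t=\psi/y-1$ and $F(t)=t-\log(1+t)$,
$$\ell(y)-\ell(\psi)=N_bF(t)+N_sF(wt).$$
Convexity gives $F(wt)\le wF(t)$. Also, $F(t)$ lies between $t^2/(2\max(1,1+t))$ and $t^2/(2\min(1,1+t))$. Consequently,
$$\frac w2\big(\sqrt y-\sqrt\psi\big)^2\le\ell(y)-\ell(\psi)\le\frac{(y-\psi)^2}{2\min(y,\psi)}.\tag{11}$$

We group data sets by the interval $I_j=[j(j+1)/2,\,(j+1)(j+2)/2)$, $j\ge0$, that contains $y$. Each interval $\sqrt{I_j}$ has length at least $1/\sqrt2$. Let $d_j$ be its distance from $\sqrt{\psi_0}$. Then, for $c>0$,
$$\sum_je^{-cd_j^2}\le1+2\sum_{i\ge0}e^{-ci^2/2}.\tag{12}$$

*Case $\sigma=0$.* Here $y$ is an integer, so $I_0$ contains only $y=0$. Within any other cell, the upper bound in (11) is at most $1$. Since $F(t)\ge(\sqrt{1+t}-1)^2$, the lower bound improves to $(\sqrt y-\sqrt\psi)^2$, which also holds at $y=0$. We may therefore take $\log c_j=d_j^2-1$. By (12), $K\le4.51e<13$.

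*Case $\sigma>0$.* If $0<y<1$, then $N_b=0$ and $y=N_s-\sigma$. So $y$ takes at most two values in $I_0$, and we give each its own cell with constant $1$. Within any other cell, the upper bound in (11) is at most $2$.

At most $\sqrt{2\sigma}$ of these other cells begin below $\sigma$, and for them we take $\log c_j=-2$. In the rest, $w\ge1/2$, and we take $\log c_j=d_j^2/4-2$. By (12),
$$K\le2+e^2\big(\sqrt{2\sigma}+7.02\big)\le54+11\sqrt\sigma.\qquad∎$$

## Appendix C. Proof of Theorem 3

For $\rho\ge0$, the minimizer $s_\rho$ in the definition of $\gamma$ solves $s/(1-s^2)=\rho$. Thus $\gamma$ is concave, with $\gamma'(\rho)=\frac12-s_\rho$. Its maximum is at $\rho=2/3$, where $s_\rho=\frac12$, $\gamma=\frac12\log\frac43$ and $\gamma''=-\frac9{20}$.

For $k\ge2$, a coordinate of a uniform point on the sphere has density $c_k(1-s^2)^{(k-3)/2}$, with $c_k\sim\sqrt{k/(2\pi)}$. Laplace's method gives, uniformly over $\rho\in[0,1]$,
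$$\Gamma_1(k\rho/2)=\frac{e^{k\rho/2}}{M(k\rho)}=(1+o(1))\sqrt{1-s_\rho^4}\;e^{k\gamma(\rho)}.\tag{13}$$
In particular, for fixed $y$ (with $y\ge0$ in the second limit),
$$(3/4)^{k/2}\,\Gamma_1(k/3+y\sqrt k)\to\tfrac{\sqrt{15}}4e^{-9y^2/10},\qquad\Gamma_{1/2}(y\sqrt k)\to e^{-y^2/2}.\tag{14}$$
These functions of $y$ are log-concave. They therefore eventually have a common exponential envelope, and their logarithmic derivatives converge. It follows that $u(2k/3+2y\sqrt k)\to\frac12$ for each $y$, and that
$$\Lambda_k=1+\int_0^\infty\Gamma_1\sim\frac{5\sqrt{6\pi}}{12}\sqrt k\Big(\frac43\Big)^{k/2},\qquad\int_0^\infty\Gamma_{1/2}\sim\sqrt{\frac{\pi k}2}.\tag{15}$$

The next lemma is the reason that moving away from the fit does not help. Let $n(v)$ be the density of $\chi_k^2/2$, and put
$$g(v)=e^{-\kappa v}\sqrt{M(2\kappa v)}.$$
Then $g$ decreases from $g(0)=1$, and $e^vg(v)^2=1/\Gamma_\kappa(v)$.

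**Lemma 4.** *Let $W_v$ be uniform on the sphere $\{|w|^2=2v\}$, and let $\xi\sim N(0,I_k)$ be independent of it. For every $\eta\in\mathbb R^k$ and every measurable $r\ge0$,*
$$\mathbb E\,r\Big(\tfrac12\big|W_v+\eta+\kappa^{-1/2}\xi\big|^2\Big)\le\kappa^{k/2}g(v)\int_0^\infty r(v')\,n(v')\,e^{v'}g(v')\,dv'.$$

**Proof.** Let $W'_{v'}$ be an independent uniform point on the sphere $\{|w|^2=2v'\}$. In polar coordinates, the left side equals
$$\kappa^{k/2}\int r(v')\,n(v')\,e^{v'}\,\mathbb E\,e^{-\kappa|W'_{v'}-W_v-\eta|^2/2}\,dv'.$$
The Gaussian kernel is positive definite, so it defines an inner product on probability measures. The inner expectation is the inner product of the laws of $W'_{v'}$ and $W_v+\eta$. By translation invariance, their norms are $g(v')$ and $g(v)$. Apply Cauchy–Schwarz. ∎

We also use the following **averaging fact**. Let $a\sim N(0,s^2I_k)$ be independent of a pair $(W,Y)$, and let $Z=a+W$. As $s\to\infty$, the total variation distance between the laws of $(W,Y,Z)$ and $(W,Y,a)$ tends to zero. Indeed, it is at most $\mathbb E\,\mathrm{TV}\big(N(W,s^2I_k),N(0,s^2I_k)\big)$. In expectations of bounded functions, we may therefore treat $Z$ as independent of $(W,Y)$, with error $o(1)$.

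**Proof of Theorem 3.**

*Upper bounds.* Corollary 1 gives $\mathcal I(\mathrm{profile})\le K_k(1)\le2\Lambda_k$.

For the sharp constant, fix $y_0>0$. Split the rejection region according to whether $v=|Z-\psi|^2/2$ is below $v_1=k/3-y_0\sqrt k$.

- On $\{v<v_1\}$, Lemma 2 with $b=0$ bounds the probability by $2\alpha(1+\int_0^{v_1}\Gamma_1)$.
- On $\{v\ge v_1\}$, apply Lemma 2 with $b=v_1u(2v_1)$. The fraction in (7) is at most $1$, and it tends to $1/4$ at $v=k/3+y\sqrt k$ for each fixed $y\ge-y_0$. Also $\Gamma_1(v_1)=o(\Lambda_k)$. By (14) and dominated convergence, the probability is at most $(\frac12+o(1))\Lambda_k\alpha$.

Letting $k\to\infty$ and then $y_0\to\infty$ gives $\mathcal I(\mathrm{profile})\le(\frac12+o(1))\Lambda_k$.

Under posterior marginalization, the simulated $Z'$ is $N(Z,2I_k)$. Its density relative to $N(\psi,I_k)$ is
$$2^{-k/2}\exp\big\{\tfrac12|Z'-\psi|^2-\tfrac14|Z'-Z|^2\big\}.$$
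Lemma 2 with $\kappa=\frac12$ and $a=2^{k/2}\alpha$ gives $\mathcal I(\mathrm{posterior})\le2^{k/2}(2+\frac12\int\Gamma_{1/2})$.

*Lower bounds.* Write the simulated value as $Z'=Z+\eta+\kappa^{-1/2}\xi$. An arbitrary scheme has $\kappa=1$, with $\eta$ drawn from a kernel given $(Z,Y)$. The profile and posterior schemes have $\eta=0$, with $\kappa=1$ and $\kappa=\frac12$ respectively.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\zeta]$ and to $1$ on $[2\zeta,\infty)$. For $V>2\zeta$, define
$$m(v)=\frac{e^{-v}}{g(v)}\Big(\frac\chi g\Big)'(v)\;\mathbb I(v\le V)\ge0,\qquad\bar m=\int_0^\infty m .$$
As $\zeta\to0$ and $V\to\infty$, integration by parts gives
$$\bar m\to1+\frac12\int_0^\infty e^{-v}(g^{-2})'\,dv=\frac12\Big(1+\int_0^\infty\Gamma_\kappa\Big).\tag{16}$$

Choose $\epsilon\in(0,1)$ so small that $r:=\epsilon m/n\le1$. For a center $a\in\mathbb R^k$, put $W=Z-a$, $v=|W|^2/2$ and $G=\{Y<r(v)\}$. Define the statistic
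$$\lambda_a=v\ \text{ on }G,\qquad\lambda_a=V+1\ \text{ off }G.$$
Let the true value be $\psi=a$, so that $\mathbb P(G)=\epsilon\bar m$.

On $G$, the p-value is the conditional expectation of $r(v')\mathbb I(v'\le v)$ given the data, where $v'=|W+\eta+\kappa^{-1/2}\xi|^2/2$. For any fixed $\eta$, Lemma 4 bounds its average over the direction of $W$ by
$$\epsilon\kappa^{k/2}g(v)\int_0^vm(v')e^{v'}g(v')\,dv'=\epsilon\kappa^{k/2}\chi(v)\le\epsilon\kappa^{k/2}.\tag{17}$$

If $\eta=0$, the p-value does not depend on that direction. Hence $p\le\epsilon\kappa^{k/2}$ on $G$, and $\mathcal I\ge\kappa^{-k/2}\bar m$. With (15), (16) and the upper bounds, this proves (a) and (c).

For an arbitrary scheme, draw $a\sim N(0,s^2I_k)$. The variable $p\,\mathbb I_G$ is a bounded function of $(W,Y,Z)$. If $Z$ were independent of $(W,Y)$, the direction of $W$ would be uniform given $(v,Y,Z)$. The averaging fact and (17) therefore give
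$$\mathbb E[p\,\mathbb I_G]\le\epsilon^2\bar m+o(1)\qquad(s\to\infty).$$
On the other hand, $\mathbb P(p\le t)\le\mathcal I(\Pi)\,t$ for every center $a$. If $\mathcal I(\Pi)$ is finite, it follows that
$$\mathbb E[p\,\mathbb I_G]\ge\int_0^\infty\big(\epsilon\bar m-\mathcal I(\Pi)t\big)_+\,dt=\frac{\epsilon^2\bar m^2}{2\,\mathcal I(\Pi)}.$$
Thus $\mathcal I(\Pi)\ge\bar m/2$, and (16) proves (b).

For (d), take $\lambda=-Z_1$ and let $\psi_1\to\infty$. The simulated law is fixed, so $p\to0$ in probability. The type I error tends to one at every level. ∎

**Remark.** Add an alternative under which $\mathcal D$ has density proportional to $e^{-\lambda_a}\mathbb I_G$. The maximized null likelihood is the constant $(2\pi)^{-k/2}$. The set $G$ has volume $O(\epsilon)$, so for small $\epsilon$ the alternative density exceeds this constant throughout $G$. The exact likelihood ratio statistic is then a strictly increasing function of $\lambda_a$, and it has the same p-values.

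## Appendix D. Proof of Theorem 4

In this appendix $\kappa=1$, and all implied constants are universal. We first show that
$$q_{\beta'}-q_\beta\le6\sqrt k\qquad\text{whenever }\beta\le\beta'\le\min(5\beta,\tfrac12).\tag{18}$$
The Gaussian isoperimetric inequality [24] states that the $t$-neighborhood of a set of standard normal measure $\beta$ has measure at least $\Phi(\Phi^{-1}(\beta)+t)$. Applied to a ball, it gives
$$\sqrt{q_{\beta'}}-\sqrt{q_\beta}\le\Phi^{-1}(\beta')-\Phi^{-1}(\beta).$$
The right side is at most $3$, because $(\log\Phi)'\ge\sqrt{2/\pi}$ on $(-\infty,0]$. Since $q_{1/2}\le k$, (18) follows.

**Upper bound.** Let $v_1=q_{\alpha/2}/2$ and $E=\{|Z-\psi|^2/2\ge v_1\}$. Apply Lemma 2 with $b=0$ to $E\cap\{p\le a\}$, as in the proof of Theorem 1, and then apply Lemma 1. For every Gaussian null model,
$$\mathbb P_\psi(p_{B'}\le a)\le\frac\alpha2+Ka,\qquad K=2\Gamma_1(v_1)+2\int_{v_1}^\infty\Gamma_1 .$$

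By (5), $\Gamma_1(v)\le e^{k\gamma(2v/k)}$. The maximum of $\gamma$ on $[q_\alpha/k,\infty)$ is $\gamma(\rho_\alpha)$, and $|\gamma'|\le\frac12$. So (18) gives
$$\Gamma_1(v)\le e^{k\gamma(\rho_\alpha)+3\sqrt k}\qquad\text{for }v\ge v_1.$$
For $\rho\ge1$ we have $\gamma'(\rho)<-\frac1{10}$. Hence $\Gamma_1(v)\le e^{k\gamma(\rho_\alpha)-(2v-k)/10}$ for $v\ge k/2$. Together these bounds give
$$K\le(k+12)\,e^{k\gamma(\rho_\alpha)+3\sqrt k}.$$

Take $B'=\lceil2K/\alpha\rceil$ and reject when $p_{B'}=1/(B'+1)$. This test is valid. It rejects with probability one when the observed $Y$ is below the null support, so it is nontrivial.

**Lower bound.** Fix a valid nontrivial test. We may assume that it makes exactly $B$ calls. Put
$$t=k\rho_\alpha,\qquad\beta=\min\{\mathbb P(\chi_k^2\le t),\tfrac1{10}\}\ge\alpha,\qquad A=[q_\beta/2,\ q_{5\beta}/2].$$
Either $q_\beta=t$, or $\beta=\frac1{10}$ and Chebyshev's inequality gives $k-\sqrt{20k}\le q_\beta\le t\le k$. By (18), every $v\in A$ satisfies $v=t/2+O(\sqrt k)$.

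Let $r=(\alpha/\beta)\,\mathbb I_A$, so that $\int rn=4\alpha$. For $a\in\mathbb R^k$, let simulator $\mathcal S_a$ return $Y=-1$ with probability $r(|Z-a|^2/2)$, and $Y=0$ otherwise. Let simulator $\mathcal S_*$ always return $Y=0$.

Draw the data from $\mathcal S_a$ at $\psi=a$, and condition on $Y=-1$. This event has probability $4\alpha$. Conditionally, $W=Z-a$ has a rotation-invariant law that does not depend on $a$, and $|W|^2/2\in A$. Run the test on these data twice.

- With simulator $\mathcal S_a$, it rejects with conditional probability at most $1/4$, by validity.
- With simulator $\mathcal S_*$, it rejects with probability at least $1/2$, by nontriviality.

Couple the two runs through the same internal randomness and the same Gaussian noises $\xi_i$. They agree until $\mathcal S_a$ first returns $Y=-1$. Write the $i$th query of the run with $\mathcal S_*$ as $Z+\eta_i$. A union bound gives
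$$\frac14\le\sum_{i=1}^B\mathbb E\,r\Big(\tfrac12|W+\eta_i+\xi_i|^2\Big).$$

Here $\eta_i$ is a function of $Z$, the internal randomness and $\xi_1,\dots,\xi_{i-1}$. Draw $a\sim N(0,s^2I_k)$ and let $s\to\infty$. By the averaging fact, we may treat $W$, $\eta_i$ and $\xi_i$ as independent. Lemma 4 then yields
$$\frac14\le4\alpha B\sup_{v,v'\in A}e^{v'}g(v)g(v').$$

The function $\log g$ is $1$-Lipschitz, and $e^vg(v)^2=1/\Gamma_1(v)$. The supremum is therefore $e^{O(\sqrt k)}/\Gamma_1(t/2)$. By (13), $\log\Gamma_1(t/2)=k\gamma(\rho_\alpha)+O(1)$. We conclude that
$$B\ge\alpha^{-1}\exp\{k\gamma(\rho_\alpha)-O(\sqrt k)\}.\qquad∎$$
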